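\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\setlist[enumerate]{label=\textnormal{(\alph*)},leftmargin=*}

\title{Drawdown-Constrained Kelly for Mutually Exclusive Outcomes:\\
Generic Support Invariance and the Threshold for Its Failure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
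\maketitle

\begin{abstract}
We study fixed-fraction betting on mutually exclusive outcomes under the exact drawdown constraint
\[
\PP(\text{wealth ever falls below }\alpha)\le\beta .
\]
Long proved that, in an overround market, the convex surrogate for this constraint never changes the set of outcomes that are backed. We ask whether the constraint itself has this property. It does for most small tolerances $\beta$, but not for all. There is a set of tolerances, depending only on the market and of measure $O(b^{1+\delta})$ in $(0,b]$, outside which every optimizer has exactly the Kelly support. This holds simultaneously for all $\alpha\ge\beta$ and all smooth increasing concave utilities, and in general no bound better than a power of $b$ is possible.

For logarithmic utility and $\beta\asymp\alpha^\lambda$, we compute from the surrogate solution a threshold for the existence of exceptions and an exponent for their measure. Both bound the exceptions for global optimizers in every market. They are exact for local optimizers near the surrogate solution, and for global optimizers when the Kelly bet backs one outcome. An exceptional optimizer can back an outcome with negative expected profit, and its support need not be a likelihood-ratio prefix.
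\end{abstract}

\section{Introduction}

Busseti, Ryu, and Boyd \cite{BRB} posed the problem of maximizing the growth rate of a fixed-fraction bet subject to a bound $\beta$ on the probability that wealth ever falls below $\alpha$. This probability has no general formula, so they replaced the bound by the convex sufficient condition
\begin{equation}\label{eq:surrogate}
\sum_i p_iW_i^{-\lambda}\le1,\qquad \lambda=\frac{\log\beta}{\log\alpha},
\end{equation}
where $W_i$ is the one-period wealth in outcome $i$. For mutually exclusive outcomes with overround, Long \cite{Long} showed that \eqref{eq:surrogate} leaves the Kelly support unchanged for every CRRA utility. Is this a property of drawdown risk, or only of the surrogate?

The proof in \cite{Long} needs a convex penalty that is a sum over states. The drawdown probability is neither convex nor continuous. It jumps when some vector of outcome counts brings wealth exactly to $\alpha$, and we call such vectors contacts. A small stake on a bad outcome can be optimal because it keeps one contact on the safe side of the barrier. The key point is that a contact can justify such a stake only if its outcome frequencies are atypical for a ruined path. The exceptions are therefore governed by a large-deviation cost.

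The unconstrained support goes back to Kelly \cite{Kelly}; see also \cite{ST}. Its independence of the utility is credited in \cite{LongSupport} to Smoczynski and Miles, and is extended there to independent events. For rare-event chance constraints, \cite{BJZ,DM} compare convex approximations with exact optima asymptotically. Convergence of that kind does not decide whether a small stake is exactly zero. Two of our devices appear in Long's work on finite-horizon quantiles \cite{LongQuantile}: a hyperplane arrangement indexed by count vectors, and the description of an optimizer as the Kelly bet for a shadow law. We know of no earlier support theorem for the exact drawdown constraint.

The paper makes four contributions.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item We prove exact support invariance outside one thin set of tolerances, uniformly in the utility and in the barrier $\alpha\ge\beta$ (Theorem~\ref{thm:generic}). We also give a power-law lower bound on this set, for Kelly supports of any size (Proposition~\ref{prop:needed}).
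\item For logarithmic utility we find the threshold at which local optimizers with extra support appear near the surrogate solution, and the exact exponent of the tolerances concerned (Theorem~\ref{thm:local}).
\item We transfer the upper bounds to global optimizers, and prove that they are attained when the Kelly bet backs one outcome (Theorem~\ref{thm:global}). For larger Kelly supports we do not prove this global lower bound.
\item We show that exact support invariance fails in the numerical example of \cite{Long}, and that in a variant of it the optimal support is not a prefix.
\end{enumerate}

Section~\ref{sec:model} gives the model and the basic estimates. Section~\ref{sec:generic} treats general utilities, Section~\ref{sec:log} treats logarithmic utility, and Section~\ref{sec:example} contains the examples.

\section{Model and preliminary observations}\label{sec:model}

Outcome $i\in\{1,\dots,n\}$ has probability $p_i>0$ and state price $q_i>0$, with $\sum_iq_i>1$. A \emph{bet} is a stake vector $x\ge0$ with cash $c=1-\sum_ix_i\ge0$. Its support is $S=\{i:x_i>0\}$, and we write
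\[
W_i=c+\frac{x_i}{q_i},\qquad y_i=\log W_i,\qquad G=p\cdot y .
\]
The affine map $x\mapsto W$ is injective because $\sum_iq_i\ne1$. Products and quotients of vectors are taken coordinatewise. For a nonnegative vector, $|\cdot|$ is the sum of its coordinates, and for a subset of $\R$ it is Lebesgue outer measure.

\begin{definition}[Scores and cutoffs]
Order the outcomes so that $L_i:=p_i/q_i$ is nonincreasing. Put $P_S=\sum_{i\in S}p_i$, $Q_S=\sum_{i\in S}q_i$, and
\[
\tau_S:=\frac{1-P_S}{1-Q_S}\quad\text{if }Q_S<1,\qquad \tau_S:=\infty\quad\text{otherwise}.
\]
Throughout, we assume that for some $A=\{1,\dots,k\}$ with $1\le k<n$,
\[
L_k>\tau>L_{k+1},\qquad\text{where }\tau:=\tau_A .
\]
The \emph{next cutoff} is $\tau^+:=\min_{j\notin A}\tau_{A\cup\{j\}}$.
\end{definition}

This is the prefix condition of \cite{Long}, with a tie at the cutoff excluded. The Kelly bet $x^{\mathrm K}$ has support $A$ and wealth $W_i=\max\{\tau,L_i\}$, so that $\E W^{-1}=1$. The identity $\sum_{i\in A}q_iL_i+(1-Q_A)\tau=1$ gives $\tau<1<L_1$. Adding to $S$ an outcome with $L_j<\tau_S<\infty$ increases $\tau_S$, so
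\begin{equation}\label{eq:cutoffs}
\tau<\tau^+\le\tau_S\qquad(S\supsetneq A).
\end{equation}

The event is repeated independently, and $N(t)$ is the vector of outcome counts after $t$ rounds. Put $a=\log(1/\alpha)$. A path is \emph{ruined} if $N(t)\cdot y<-a$ for some $t$. Define
\[
\psi_a(x):=\PP\bigl(\exists t:N(t)\cdot y<-a\bigr),\qquad
\psi_a^+(x):=\PP\bigl(\exists t:N(t)\cdot y\le-a\bigr),
\]
both equal to $1$ if some $W_i=0$. A utility $U$ is \emph{admissible} if it is concave and $C^1$ on $(0,\infty)$ with $U'>0$. For $\alpha,\beta\in(0,1)$ we consider
\begin{equation}\label{eq:primal}
\max_x\ \sum_ip_iU(W_i)\qquad\text{subject to}\qquad\psi_a(x)\le\beta .
\end{equation}
For $U=\log$ this is problem (5) of \cite{BRB}, with a weak inequality so that the maximum is attained. By \cite[Section 4]{BRB}, every bet satisfying \eqref{eq:surrogate} is feasible. A \emph{local optimizer} is a feasible bet that is optimal among nearby feasible bets. The word optimizer alone means a global one.

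\begin{proposition}[Optimizers are regular]\label{prop:regular}
Problem \eqref{eq:primal} has an optimizer. Every optimizer is \emph{regular}, meaning that $Q_S<1$, $0<c<1$, and $G>0$. Every local optimizer has $Q_S<1$.
\end{proposition}

\begin{proof}
Ruin of a given path is an open condition on $x$, so $\psi_a$ is lower semicontinuous. The feasible set is thus compact, it contains $0$, and $W>0$ on it. Hence an optimizer exists.

If $Q_S\ge1$, move $hq_i$ from each positive stake to cash. This changes $W$ by $h(Q_S-\one_S)$, which is nonnegative and nonzero, so the bet was not locally optimal. Hence $Q_S<1$, and some outcome pays only $c$.

A stake $\xi$ on outcome $1$ alone satisfies
\begin{equation}\label{eq:small}
\E W^{-\lambda}=1-\lambda\xi(L_1-1)+O\bigl(\lambda(1+\lambda)\xi^2\bigr)\le1
\end{equation}
once $(1+\lambda)\xi$ is below a constant depending on the market. For small $\xi$ it is better than not betting, so an optimizer has $c<1$. Finally, $c=0$ or $G\le0$ would make ruin certain.
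\end{proof}

For a regular bet, let $\theta>0$ be the Lundberg exponent, defined by $\E W^{-\theta}=1$. Put
\[
\pi:=pW^{-\theta},\qquad \ell:=-\log c,\qquad \Lambda:=\log(1/\min_ip_i).
\]
Then $\pi$ is a probability vector, $\pi\cdot y<0$, $\theta\ell\le\Lambda$, and $-\ell\le y_i\le\ell/q_i$. Concavity of the logarithm gives
\begin{equation}\label{eq:star}
y(tx)\ge t\,y(x),\qquad\text{and hence}\qquad\theta(tx)\ge\theta(x)/t\qquad(0<t\le1).
\end{equation}
For $\zeta\in\R^n_+$ let $D(\zeta):=\sum_i\zeta_i\log\bigl(\zeta_i/(|\zeta|p_i)\bigr)$, with $D(0)=0$. This function is continuous, convex, and positively homogeneous, and
\begin{equation}\label{eq:tilt}
D(\zeta)+\theta\,\zeta\cdot y=|\zeta|\,\mathrm{KL}\bigl(\zeta/|\zeta|\,\big\|\,\pi\bigr).
\end{equation}

\begin{lemma}[Standard estimates]\label{lem:standard}
Let $x$ be regular, let $M$ be a count vector, and let $T\ge1$ be an integer.
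\begin{enumerate}
\item $e^{-\theta a-\Lambda}\le\psi_a(x)\le\psi_a^+(x)\le e^{-\theta a}$.
\item $(|M|+1)^{-n}e^{-D(M)}\le\PP\bigl(N(|M|)=M\bigr)\le e^{-D(M)}$.
\item If $G\ge\kappa\|y\|_\infty$ with $\kappa>0$, then $\PP(\exists t>T:N(t)\cdot y\le0)\le C_\kappa e^{-\kappa^2T/2}$.
\item As $y$ and $a$ vary, $\PP(\exists t\le T:N(t)\cdot y<-a)$ ranges over a set $V_T$ of at most $(T+1)^{n^2}$ numbers.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the two-sided Lundberg inequality \cite{AA}. Under $\pi$ the walk crosses the barrier almost surely, with overshoot at most $\ell$, and a change of measure gives the bounds. Part (b) is the method of types \cite[Theorem 11.1.4]{CT}. Part (c) is Hoeffding's inequality summed over $t$.

For (d), consider the hyperplanes $M\cdot w=-1$ in $\R^n$ with $1\le|M|\le T$. Their number $J$ is less than $(T+1)^n$, and they form at most $(J+1)^n$ chambers. Shrinking $w=y/a$ slightly toward $0$ moves it into a chamber without changing which of the inequalities $M\cdot w<-1$ hold. The probability depends only on that chamber.
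\end{proof}

\begin{definition}[Contacts]
A \emph{contact} of $(x,a)$ is a count vector $M$ with $M\cdot y=-a$. For a contact $M$, let $R_M$ be the event that $N(|M|)=M$ and $N(t)\cdot y>-a$ at all other times.
\end{definition}

\begin{lemma}[Jumps of the drawdown probability]\label{lem:contact}
Let $x$ be regular.
\begin{enumerate}
\item Let $(x_r,a_r)\to(x,a)$. Almost surely, for all large $r$, the path is ruined for $(x_r,a_r)$ if and only if it is ruined for $(x,a)$ or visits a contact $M$ of $(x,a)$ with $M\cdot y(x_r)<-a_r$.
\item Every contact satisfies
\[
p_1(1-W_1^{-\theta})(|M|+1)^{-n-1}e^{-D(M)}\le\PP(R_M)\le\psi_a^+(x)-\psi_a(x).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Almost surely $N(t)/t\to p$. Since $G>0$, after a finite random time we have $N(t)\cdot y'>0$ for all $y'$ in a fixed neighborhood of $y$. Continuity at the finitely many earlier times proves (a).

For (b) we use the cyclic rotation argument of Spitzer \cite{Spitzer}. Along a word with counts $M$, the increments $y_i+a/|M|$ sum to zero. Some rotation of the word therefore has nonnegative partial sums, and the original walk then stays above $-a$ until the last step. So at least a fraction $1/|M|$ of these equally likely words have this property. By Lemma~\ref{lem:standard}(a), with probability at least $p_1(1-W_1^{-\theta})$ the next outcome is $1$ and the walk stays above $-a$ from then on. Lemma~\ref{lem:standard}(b) now gives the lower bound. The upper bound holds because paths in $R_M$ touch the barrier without being ruined.
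\end{proof}

A vector $d$ is a \emph{direction} at $x$ if $W+hd$ is the wealth vector of a bet for all small $h>0$. We write $v=d/W$ for the corresponding derivative of $y$. At a regular bet with support $S$, put
\begin{equation}\label{eq:directions}
d^i:=\frac{e_i}{q_i}-\frac{\one_{S^c}}{1-Q_S},\qquad\text{so that}\qquad p\cdot d^i=L_i-\tau_S .
\end{equation}
Each $d^i$ is a direction, and so is $-d^i$ when $i\in S$. Indeed, $d^i$ is produced by $\dot c=-1/(1-Q_S)$ and $\dot x_l=q_l(d^i_l-\dot c)$. These changes sum to zero, and $\dot x_l=\one_{\{l=i\}}$ for $l\notin S$.

\begin{lemma}[Obstruction to an improving direction]\label{lem:obstruction}
Let $x$ be a regular local optimizer with $G\ge\kappa\|y\|_\infty$. Let $d$ be a direction in which expected utility has positive derivative. If every contact with $|M|\le T$ and $M\cdot v\le0$ has $D(M)\ge B$, then
\[
\beta\in V_T+\bigl[0,\ (T+1)^ne^{-B}+C_\kappa e^{-\kappa^2T/2}\bigr].
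\]
\end{lemma}

\begin{proof}
Small steps along $d$ are infeasible. By Lemma~\ref{lem:contact}(a), $\beta$ is therefore at most the probability that the path is ruined under $x$ or visits a contact with $M\cdot v\le0$. Also, $\beta$ is at least the probability of ruin by time $T$, which lies in $V_T$. Lemma~\ref{lem:standard}(b) and (c) bound the difference between these two probabilities.
\end{proof}

\section{Generic support invariance under the exact constraint}\label{sec:generic}

Constants in this section depend only on $(p,q)$. We first show that a bet with the wrong support can be improved in a direction that does not depend on the stakes or on the utility.

\begin{lemma}[A common improving direction]\label{lem:direction}
For each nonempty $S\ne A$ with $Q_S<1$ there is a vector $d$ with $p\cdot d>0$ that is a direction at every regular bet with support $S$. At each such bet,
\begin{equation}\label{eq:monotone}
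\varphi(W_i)d_i\ge\varphi(c)d_i\qquad(1\le i\le n)
\end{equation}
for every nonincreasing function $\varphi$.
\end{lemma}

\begin{proof}
Suppose that $L_i\ge\tau_S$ on $S$ and $L_i\le\tau_S$ off $S$. Then $f(t)=\sum_i\min\{q_i,p_i/t\}$ equals $1$ at both $\tau_S$ and $\tau$. Since $f$ is nonincreasing, and strictly decreasing near $\tau$, we get $\tau_S=\tau$ and $S=A$, a contradiction.

Hence either $L_i<\tau_S$ for some $i\in S$, and we take $d=-d^i$, or $L_i>\tau_S$ for some $i\notin S$, and we take $d=d^i$. In both cases $p\cdot d>0$ and $d\le0$ on $S$. Since $W\ge c$, with equality off $S$, \eqref{eq:monotone} follows.
\end{proof}

\begin{lemma}[Uniform drift]\label{lem:drift}
There is $\kappa>0$ such that $G\ge\kappa\|y\|_\infty$ at every optimizer, for every admissible $U$ and all $\beta\le\min\{\alpha,e^{-2\Lambda}\}$.
\end{lemma}

\begin{proof}
Put $u=\log(1/\beta)$ and $\lambda=u/a\ge1$. Feasibility and Lemma~\ref{lem:standard}(a) give
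\begin{equation}\label{eq:theta}
\theta a\ge u-\Lambda,
\end{equation}
so $\theta\ge\lambda/2\ge1/2$. We claim that $\theta\ell$ is bounded below by a positive constant.

Suppose that $\theta\ell$ is small, so that $\ell$ is small too. The mean profit $\mu=\E W-1$ is positive, and
\[
\mu=\E\Bigl[e^{y}-1+\frac{e^{-\theta y}-1}{\theta}\Bigr]=O(\theta\ell^2).
\]
Let $W'$ come from the stake $\xi=2\mu/(L_1-1)$ on outcome $1$ alone, so that $\E W'=1+2\mu$. This bet is feasible by \eqref{eq:small}, because $(1+\lambda)\xi=O(\theta^2\ell^2)$.

Put $Z=W-\E W$ and $Z'=W'-\E W'$. Then $\E Z^+=\E Z^-\ge e^{-\Lambda}\ell/2$, while $\|Z'\|_\infty=O(\theta\ell^2)$. The variable $\bar Z=\E[Z\mid\one_{\{Z>0\}}]$ takes two values of opposite signs, each of modulus at least $\E Z^+$. For small $\theta\ell$ they enclose the range of $Z'$. All three variables have mean zero, so in convex order $Z'$ is smaller than $\bar Z$, which is smaller than $Z$. Hence
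\[
\E U(W')>\E U(1+\mu+Z')\ge\E U(1+\mu+Z)=\E U(W).
\]
This contradicts optimality and proves the claim. Finally,
\[
\theta G=\E\bigl[e^{-\theta y}-1+\theta y\bigr]\ge\tfrac12e^{-\Lambda}(\theta\ell)^2 .
\]
Thus $G/\ell$ is bounded below, and $\|y\|_\infty=O(\ell)$.
\end{proof}

\begin{theorem}[Generic support invariance]\label{thm:generic}
There are constants $C,\delta>0$ and a set $E\subset(0,1)$, depending only on $(p,q)$, such that
\[
|E\cap(0,b]|\le Cb^{1+\delta}\qquad(0<b<1)
\]
and the following holds. For every $\beta\notin E$, every $\alpha\in[\beta,1)$, and every admissible $U$, every optimizer of \eqref{eq:primal} has support exactly $A$.
\end{theorem}

\begin{proof}
Let $\beta=e^{-u}\le\min\{\alpha,e^{-2\Lambda}\}$, and suppose that an optimizer has support $S\ne A$. Take $d$ from Lemma~\ref{lem:direction}. Applying \eqref{eq:monotone} to $U'(w)$, $1/w$, and $w^{-\theta}$ gives, for every count vector $M$,
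\[
\sum_ip_iU'(W_i)d_i>0,\qquad M\cdot v\ge\frac{M\cdot d}{c},\qquad \pi\cdot d\ge c^{-\theta}p\cdot d\ge p\cdot d .
\]
A contact with $M\cdot v\le0$ thus has $M\cdot d\le0$, and so $\|M/|M|-\pi\|_1\ge p\cdot d/\|d\|_\infty$. Only finitely many vectors $d$ occur. By Pinsker's inequality, $\mathrm{KL}(M/|M|\,\|\,\pi)\ge\eta$ for a constant $\eta>0$. Every contact also has $|M|\ge a/\ell\ge\theta a/\Lambda$. With $\delta=\eta/(2\Lambda)$, equations \eqref{eq:tilt} and \eqref{eq:theta} yield
\[
D(M)\ge\theta a+\eta|M|\ge(1+2\delta)(u-\Lambda).
\]

Let $r=\lfloor u\rfloor$ and $T_r=\lceil2(1+2\delta)r/\kappa^2\rceil$. By Lemmas~\ref{lem:obstruction} and~\ref{lem:drift}, $\beta$ lies in
\[
E_r:=(e^{-r-1},e^{-r}]\cap\bigl(V_{T_r}+[0,C'r^ne^{-(1+2\delta)r}]\bigr)
\]
for a constant $C'$. This set depends on neither $\alpha$ nor $U$. By Lemma~\ref{lem:standard}(d), its measure is $O(e^{-(1+\delta)r})$. Take $E=(e^{-2\Lambda},1)\cup\bigcup_{r\ge1}E_r$.
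\end{proof}

\begin{corollary}[CRRA utility]
For CRRA utility with relative risk aversion $\gamma\ge1$, the conclusion of Theorem~\ref{thm:generic} holds for every $\alpha\in(0,1)$.
\end{corollary}

\begin{proof}
The unconstrained optimizer has support $A$ and positive cash \cite[Proposition 3.1]{Long}. Stationarity under scaling of its stakes gives $\E[W^{-\gamma}(W-1)]=0$. Since $(w-1)/w\ge w^{-\gamma}(w-1)$, it follows that $\E W^{-1}\le1$. So this bet has $\psi_a\le\alpha$, and it solves \eqref{eq:primal} when $\alpha<\beta$.
\end{proof}

Proposition~\ref{prop:regular} rules out every enlargement of $A$ when $\tau^+=\infty$. Apart from ties, this is the only case in which one can hope to do without an exceptional set.

\begin{proposition}[The exceptional set is needed]\label{prop:needed}
Assume $\tau^+<\infty$ and $L_1>\dots>L_k$. There is a constant $C$ such that every set $E$ with the invariance property of Theorem~\ref{thm:generic} satisfies $|E\cap(0,b]|\ge b^C$ for all small $b$.
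\end{proposition}

\begin{proof}
Choose $j\notin A$ with $q_j<m_0:=1-Q_A$. For bets supported in $A$, merge $A^c$ into one state $0$. Put $L_0=\tau$, and $m_i=q_i$ for $i\in A$. Then state $i$ has probability $m_iL_i$, and $\sum_{i=0}^km_i=\sum_{i=0}^km_iW_i=1$. Fix $\varepsilon\in(0,1)$ such that the intervals $[(1-\varepsilon)/L_i,(1+\varepsilon)/L_i]$, $0\le i\le k$, are disjoint.

Let $\eta\in(0,1/2)$ be a small constant, chosen below. Take a regular bet $x$ with support $A$ such that
\[
W_1>\dots>W_k>W_0,\qquad\theta>1,\qquad|1/W_i-1|<\eta,
\]
and such that $y_0,\dots,y_k$ are linearly independent over $\mathbb Q$. A small multiple of $x^{\mathrm K}$ has the displayed properties. A generic perturbation gives independence, because each hyperplane meets the strictly convex surface $\sum_im_ie^{y_i}=1$ in a nowhere dense set.

Let $U_0$ be concave and piecewise linear on $\R$, with all slopes in $(0,2/\tau)$ and with left and right slopes $(1\pm\varepsilon)/L_i$ at $W_i$. A bet supported in $A$ with wealth $W+d$ has $m\cdot d=0$, so
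\begin{equation}\label{eq:kink}
\E U_0(W)-\E U_0(W+d)\ge\varepsilon\sum_im_i|d_i| .
\end{equation}

For a large integer $t$, let $M$ consist of $\lfloor tm_i\rfloor$ occurrences of each $i\in A$ and $\lfloor tm_0\rfloor$ occurrences of $j$. Put $a=-M\cdot y$. Since $m\cdot y<0$ by Jensen's inequality, $a$ is positive and of order $t$. Fix
\[
\beta\in J:=\bigl(\psi_a^+(x)-\PP(R_M),\ \psi_a^+(x)\bigr),
\]
and consider the problem with barrier depth $a-h$ as $h\downarrow0$.

The direction $d^j$ fixes wealth on $A$ and raises $W_j$. A step of length $O(h/t)$ along it raises $M\cdot y$ by at least $h$. By Lemma~\ref{lem:contact}(a), the resulting bet is feasible for small $h$. Relative to $x$ it loses at most $C_1h/t$ in expected utility, where $C_1$ does not depend on $\eta$.

Now take a bet supported in $A$, with wealth $W+d$ and log-wealth $y'$, that loses at most $C_1h/t$. Using $m\cdot d=0$ and \eqref{eq:kink}, we have for large $t$
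\[
M\cdot(y'-y)\le\sum_{i=0}^k\Bigl(\frac{\lfloor tm_i\rfloor}{W_i}-tm_i\Bigr)d_i
\le2\eta t\sum_im_i|d_i|\le\frac{2\eta C_1}{\varepsilon}\,h .
\]
Choose $\eta<\varepsilon/(2C_1)$, so that $M\cdot y'<-(a-h)$. By linear independence, all contacts of $(x,a)$ have the same merged counts as $M$, so all of them cause ruin. Such bets tend to $x$ as $h\downarrow0$, and their drawdown probabilities tend to $\psi_a^+(x)>\beta$. They are therefore infeasible for small $h$.

For such an $h$, the best feasible bet supported in $A$ is strictly suboptimal for $U_0$. The same holds for a uniformly close mollification of $U_0$, which is admissible. Since $\beta<e^{-\theta a}<e^{-(a-h)}$, we conclude that $J\subset E$. By Lemma~\ref{lem:contact}(b) and $D(M)\le\Lambda t$, there is $C_2$ with $|J|\ge e^{-C_2t}$ and $J\subset(0,e^{-t/C_2})$. Take $t=\lceil C_2\log(1/b)\rceil$.
\end{proof}

\section{Logarithmic utility: threshold and exponent}\label{sec:log}

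From now on $U=\log$. For $Q_S<1$, define the probability vector
\[
m^S_i:=q_i\quad(i\in S),\qquad m^S_i:=p_i/\tau_S\quad(i\notin S).
\]
Every bet supported in $S$ has $m^S\cdot W=1$. For a regular bet with support $S$, put
\[
H(x):=\sum_im^S_iW_i\log W_i,\qquad \sigma(x):=\frac{c\,G(x)}{H(x)} .
\]
Jensen's inequality gives $H>0$. Since $W=c$ off $S$, the value of $H$ is unchanged if $m^S$ is replaced by any probability vector that agrees with $q$ on $S$. In particular, $H$ and $\sigma$ are continuous on the set of regular bets.

\begin{proposition}[A pathwise cutoff inequality]\label{prop:shrink}
For all $\alpha$ and $\beta$, every regular local optimizer satisfies $\tau_S\le\sigma(x)$.
\end{proposition}

\begin{proof}
For small $h>0$, define a bet by $W_i'=W_i^{1-h}$ on $S$ and $W_i'=c'$ off $S$, where $c'$ is determined by $m^S\cdot W'=1$. Jensen's inequality gives $m^S\cdot W^{1-h}\le1$, so $c'\ge c^{1-h}$. Thus $y'\ge(1-h)y$. Every path ruined under the new bet was already ruined, so the new bet is feasible. At $h=0$,
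\[
\frac{dc'}{dh}=\frac{H}{1-Q_S}-c\log c,\qquad
\frac{d}{dh}\,p\cdot y'=-\sum_{i\in S}p_iy_i+\frac{1-P_S}{c}\,\frac{dc'}{dh}=\frac{\tau_SH}{c}-G .
\]
Local optimality forces the last quantity to be nonpositive.
\end{proof}

Fix $\lambda>1$, which is the range in which $x^{\mathrm K}$ violates \eqref{eq:surrogate}. We use the following result of Long \cite[Theorems 4.1 and 5.3]{Long}. The maximizer $x^\lambda$ of $G$ subject to \eqref{eq:surrogate} is unique, has support $A$ and Lundberg exponent $\lambda$, and satisfies
\begin{equation}\label{eq:long}
\nu_\lambda\,m^AW=p+s\,c^\lambda\pi
\end{equation}
for some $s,\nu_\lambda>0$. It follows that $W_1=\max_iW_i>1$.

\begin{definition}[Threshold statistic and exponent]
Evaluate $c,W,y,G,H$ at $x^\lambda$, and put $\sigma_\lambda:=cG/H$. For $j\notin A$ with $Q_A+q_j<1$, let
\[
\zeta^j(\nu):=\nu\,m^{A\cup\{j\}}W-p,\qquad\text{so that}\qquad\zeta^j(\nu)\cdot y=\nu H-G .
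\]
With $\inf\emptyset=\infty$, define
\[
\rho_\lambda:=\inf\left\{\frac{D(\zeta^j(\nu))}{G-\nu H}\ :\ j\text{ as above},\ \ \zeta^j(\nu)\ge0,\ \ \nu<\frac GH\right\}.
\]
\end{definition}

Under the shadow law proportional to $p+\zeta^j(\nu)$, the bet $x^\lambda$ is the Kelly bet and outcome $j$ lies exactly at the cutoff. The number $\rho_\lambda$ is the least large-deviation cost, per unit of barrier depth, of a path with counts proportional to such a vector. It is found by one scalar minimization for each $j$.

\begin{lemma}[Properties of the exponent]\label{lem:rho}
We have $\rho_\lambda>\lambda$, and $\rho_\lambda<\infty$ if and only if $\sigma_\lambda>\tau^+$. If $r<\rho_\lambda$, then $D(\zeta)+r\,\zeta\cdot y>0$ for every $\zeta=\zeta^j(\nu)\ge0$ with $\nu\le G/H$.
\end{lemma}

\begin{proof}
The inner product of \eqref{eq:long} with $y$ gives $\nu_\lambda H-G=sc^\lambda\pi\cdot y<0$, so $\nu_\lambda<G/H$. By \eqref{eq:long}, the coordinates of $\zeta^j(\nu)$ in $A$ are positive for $\nu\ge\nu_\lambda$. The others satisfy
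\begin{equation}\label{eq:ratios}
\frac{\zeta_j}{p_j}=\frac{\nu c}{L_j}-1,\qquad
\frac{\zeta_i}{p_i}=\frac{\nu c}{\tau_{A\cup\{j\}}}-1\quad(i\notin A\cup\{j\}).
\end{equation}
There is at least one such $i$, by overround, and $L_j<\tau_{A\cup\{j\}}$. So these coordinates are all nonnegative exactly when $\nu c\ge\tau_{A\cup\{j\}}$. This proves the finiteness criterion.

The ratios in \eqref{eq:ratios} are different, whereas $\pi/p$ is constant off $A$. Hence $\zeta^j(\nu)$ is not a multiple of $\pi$. By \eqref{eq:tilt}, $D(\zeta)+\lambda\zeta\cdot y$ has a positive minimum $\eta$ on the compact set of vectors in the statement, if that set is nonempty. This gives $\rho_\lambda\ge\lambda+\eta/G$, and the last claim when $\nu=G/H$. For $\nu<G/H$ that claim follows from the definition.
\end{proof}

\begin{lemma}[Contacts as multipliers]\label{lem:alternative}
Let $x$ be regular and let $\mathcal M$ be a finite set of contacts. At least one of the following holds.
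\begin{enumerate}
\item Some direction has $p\cdot v>0$ and $M\cdot v>0$ for all $M\in\mathcal M$.
\item Some nonnegative combination $\zeta$ of $\mathcal M$ satisfies $p+\zeta=\nu mW$, where $\nu>0$ and $m$ is a probability vector that agrees with $q$ on $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vectors $v=W(x')/W-1$, with $x'$ a bet, form a polytope. If (a) fails, the minimax theorem gives a convex combination $g$ of $p$ and the elements of $\mathcal M$ such that $g\cdot v\le0$ on this polytope. For $x'=0$ we have $v\ge-y$, so $M\cdot v\ge a>0$ for all contacts. Hence $p$ has positive weight in $g$, and we may rescale so that $g=p+\zeta$.

Put $\nu=|g|$ and $m=g/(\nu W)$. At the all-cash bet and at the bet placing everything on $i$, the inequality $g\cdot v\le0$ reads $|m|\le1$ and $m_i/q_i\le1$, respectively. The average of these inequalities with weights $c$ and $x_i$ is the identity $m\cdot W=1$. So each inequality with positive weight is an equality.
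\end{proof}

For an open neighborhood $O$ of $x^\lambda$, let $\B_O(\alpha)$ be the set of $\beta$ for which some local optimizer in $O$ has support other than $A$.

\begin{theorem}[Local threshold and exponent]\label{thm:local}
Let $\lambda>1$.
\begin{enumerate}
\item If $\sigma_\lambda<\tau^+$, there is $O$ such that $\B_O(\alpha)$ is empty for every $\alpha$.
\item For every $r<\rho_\lambda$, there is $O$ such that $|\B_O(\alpha)|\le\alpha^r$ for all small $\alpha$.
\item If $\sigma_\lambda>\tau^+$, then for every $r>\rho_\lambda$ and every $O$, the set $\B_O(\alpha)$ contains an interval of length $\alpha^r$ for all small $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $O$ so small that its bets have $S\supseteq A$, $c>0$, and $G\ge\kappa\|y\|_\infty>0$ for a fixed $\kappa$. Local optimizers in $O$ are then regular. Part (a) follows from Proposition~\ref{prop:shrink}, \eqref{eq:cutoffs}, and the continuity of $\sigma$.

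For (b), fix $r'$ with $\max\{r,\lambda\}<r'<\rho_\lambda$. We claim that, if $O$ is small enough, no regular bet in $O$ with $S\ne A$ admits a vector $\zeta\ge0$ with
\begin{equation}\label{eq:certificate}
p+\zeta=\nu mW,\qquad D(\zeta)+r'\zeta\cdot y\le0,
\end{equation}
where $\nu$ and $m$ are as in Lemma~\ref{lem:alternative}(b). Otherwise, take such bets tending to $x^\lambda$ with a fixed support $S$, and pick $j\in S\setminus A$. Since $\nu H-G=\zeta\cdot y\le0$, the numbers $\nu$ are bounded. Along a subsequence we obtain \eqref{eq:certificate} at $x^\lambda$, with $\nu\le G/H$ and $m=q$ on $A\cup\{j\}$. Redistribute the mass of $\zeta$ outside $A\cup\{j\}$ in proportion to $p$. The result is $\zeta^j(\nu)\ge0$. This does not change $\zeta\cdot y$, and by the log-sum inequality it does not increase $D$. That contradicts Lemma~\ref{lem:rho} and proves the claim.

Now let $x\in O$ be a local optimizer with $S\ne A$. Put $T=\lceil2r'a/\kappa^2\rceil$, and let $\mathcal M$ be the set of contacts with $|M|\le T$ and $D(M)\le r'a$. By convexity and homogeneity of $D$, every nonnegative combination of $\mathcal M$ satisfies the inequality in \eqref{eq:certificate}. The claim therefore forces case (a) of Lemma~\ref{lem:alternative}. Lemma~\ref{lem:obstruction} gives
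\[
\B_O(\alpha)\subset V_T+\bigl[0,\ ((T+1)^n+C_\kappa)\alpha^{r'}\bigr].
\]
Since $V_T$ has size polynomial in $a$, this proves (b).

For (c), choose $j$ and $\nu$ whose ratio in the definition of $\rho_\lambda$ is less than $r$. Increasing $\nu$ slightly, we may assume that every coordinate of $\zeta^j(\nu)$ is positive. Put $m=m^{A\cup\{j\}}$. Let $x'\in O$ be $x^\lambda$ with a small additional stake on $j$, and put $\zeta'=\nu mW'-p$. By continuity, $\zeta'>0$, $\zeta'\cdot y'<0$, and $z:=\zeta'/(-\zeta'\cdot y')$ has $D(z)<r$.

Since $m\le q$, every bet has $m\cdot W\le1$. Hence
\[
(p+\zeta')\cdot(y-y')\le\nu\,m\cdot(W-W')\le0,
\]
and the left side vanishes only at $x'$. Thus $x'$ is the only bet with $G\ge G(x')$ and $z\cdot y\ge-1$.

Let $M=\lfloor az\rfloor$, and let $x_a$ maximize $G$ subject to the single constraint $M\cdot y\ge-a$. By \eqref{eq:star}, each $(1-h)x'$ with $0<h<1$ satisfies this constraint for large $a$. So every limit point of $x_a$ has $G\ge G(x')$ and $z\cdot y\ge-1$, which means that $x_a\to x'$. For large $a$, the bet $x_a$ lies in $O$ and backs $j$. It is regular by the argument of Proposition~\ref{prop:regular}. Since it is not the Kelly bet, its constraint is tight, and $M$ is a contact.

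Every bet with larger growth has $M\cdot y<-a$. By Lemma~\ref{lem:contact}(a), $x_a$ is therefore a local optimizer of \eqref{eq:primal} whenever
\[
\psi_a(x_a)\le\beta<\psi_a(x_a)+\PP(R_M).
\]
Lemma~\ref{lem:contact}(b) gives $\PP(R_M)\ge e^{-aD(z)-o(a)}\ge\alpha^r$.
\end{proof}

We turn to global optimizers. Let $\B(\alpha)$ be the set of $\beta$ for which some optimizer has support other than $A$. When $k=1$, we identify a bet supported in $A$ with its stake $\xi$, and write $\xi_\lambda$ and $\xi_{\mathrm K}$ for the surrogate and Kelly stakes. By \eqref{eq:star}, $\xi_\lambda<\xi_{\mathrm K}$.

\begin{lemma}[Global failure with one active claim]\label{lem:one}
Let $k=1$ and $0<\xi<\xi_{\mathrm K}$, and let $M$ be a contact of $(\xi,a)$. Suppose there are bets arbitrarily close to $\xi$ with $G>G(\xi)$ and $M\cdot y\ge-a$. Then for
\[
\psi_a^+(\xi)-\PP(R_M)<\beta<\psi_a^+(\xi),
\]
every optimizer backs an outcome $j\ne1$.
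\end{lemma}

\begin{proof}
By Lemma~\ref{lem:contact}(a), the given bets are feasible when they are close enough to $\xi$. So the optimal growth exceeds $G(\xi)$. A stake $\xi'\le\xi$ has $G(\xi')\le G(\xi)$. A stake $\xi'>\xi$ has $y(\xi')\le(\xi'/\xi)\,y(\xi)$, so $\psi_a(\xi')\ge\psi_a^+(\xi)>\beta$.
\end{proof}

\begin{theorem}[Global threshold and exponent]\label{thm:global}
Let $\lambda>1$ and $K>1$, and put $I_\alpha=[\alpha^\lambda/K,\,K\alpha^\lambda]$.
\begin{enumerate}
\item If $\sigma_\lambda<\tau^+$, then $\B(\alpha)\cap I_\alpha$ is empty for all small $\alpha$.
\item For every $r<\rho_\lambda$, we have $|\B(\alpha)\cap I_\alpha|\le\alpha^r$ for all small $\alpha$.
\item If $k=1$, $\sigma_\lambda>\tau^+$, and $K$ is large enough, then
\[
|\B(\alpha)\cap I_\alpha|=\alpha^{\rho_\lambda+o(1)}\qquad(\alpha\to0).
\]
On a subinterval of $I_\alpha$ of length $\alpha^{\rho_\lambda+o(1)}$, every optimizer backs an outcome with $L_j<1$.
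\end{enumerate}
\end{theorem}

\begin{proof}
Let $\alpha\to0$ with $\beta\in I_\alpha$. Lemma~\ref{lem:standard}(a) shows that optimizers have $\liminf\theta\ge\lambda$, so their limit points satisfy \eqref{eq:surrogate}. By \eqref{eq:star} and the same lemma, each $(1-h)x^\lambda$ with $0<h<1$ is eventually feasible. So the limit points also have $G\ge G(x^\lambda)$. Hence the optimizers tend to $x^\lambda$, and (a) and (b) follow from Theorem~\ref{thm:local}.

For (c), fix $r>\rho_\lambda$. As before, choose $\zeta=\zeta^j(\nu)>0$ with $\zeta\cdot y<0$ and ratio less than $r$. At $x^\lambda$, the vector $d=d^j+td^1$ is a direction for every real $t$, and
\[
(p+\zeta)\cdot v=\nu\,m^{\{1,j\}}\cdot d=0 .
\]
Since $\xi_\lambda<\xi_{\mathrm K}$, growth has positive derivative along $d^1$. We may therefore choose $t$ with $p\cdot v=0$, and then $\zeta\cdot v=0$. Move a little mass of $\zeta$ to $j$ from a coordinate outside $\{1,j\}$, and then increase $t$ slightly. This gives $\zeta'>0$ and a direction $d$ with
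\begin{equation}\label{eq:strict}
\zeta'\cdot y=\zeta\cdot y,\qquad p\cdot v>0,\qquad\zeta'\cdot v>0 .
\end{equation}
If the mass moved is small, $z:=\zeta'/(-\zeta'\cdot y)$ has $D(z)<r$.

Put $M=\lfloor az\rfloor$ and $f(\xi)=M\cdot y(\xi)$. Then $|f(\xi_\lambda)+a|\le n\|y(\xi_\lambda)\|_\infty$. Since $f(\xi)/\xi$ is nonincreasing, the equation $f=-a$ has a root $\xi_a$ between $\xi_\lambda$ and $a\xi_\lambda/|f(\xi_\lambda)|$. Thus $\xi_a=\xi_\lambda+O(1/a)$. The implicit function theorem gives $\theta(\xi_a)=\lambda+O(1/a)$, with constants independent of $r$. By Lemma~\ref{lem:standard}(a), the interval $[\psi_a(\xi_a),\psi_a^+(\xi_a)]$ lies in $I_\alpha$ for large $a$, once $K$ exceeds a constant depending only on the market and $\lambda$.

The vector $d$ is also a direction at $\xi_a$. By \eqref{eq:strict}, for large $a$ it increases both $G$ and $M\cdot y$ there. Lemma~\ref{lem:one} gives a subinterval of $I_\alpha$, of length $\PP(R_M)\ge\alpha^r$, on which every optimizer backs an outcome outside $A$. Such outcomes have $L_j<\tau<1$. Together with (b), this proves (c).
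\end{proof}

\begin{corollary}[Mild and severe constraints]\label{cor:regimes}
\leavevmode
\begin{enumerate}
\item There is $\lambda_0>1$ such that, for every $\alpha$ and every $\beta\ge\alpha^{\lambda_0}$, every optimizer has support $A$.
\item We have $\sigma_\lambda\to\infty$ as $\lambda\to\infty$. So the threshold is crossed whenever $\tau^+<\infty$.
\item Let $k=1$ and fix any $\alpha\in(0,1)$. If $q_1+q_j\ge1$ for all $j\ne1$, then $\B(\alpha)$ is empty. Otherwise $\B(\alpha)$ contains open intervals arbitrarily close to $0$.
\end{enumerate}
\end{corollary}

\begin{proof}
At $x^{\mathrm K}$ we have $m^AW=p$, so $\sigma=\tau<\tau^+$. By Proposition~\ref{prop:shrink}, optimizers near $x^{\mathrm K}$ have support $A$. If $\beta\ge\alpha^{\lambda_0}$, then $x^{\mathrm K}/\lambda_0$ is feasible by \eqref{eq:star}. For $\lambda_0$ close to $1$, every optimizer thus has nearly maximal growth and lies near $x^{\mathrm K}$. This proves (a).

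By \eqref{eq:small}, $G(x^\lambda)$ is at least a positive constant times $1/\lambda$ for large $\lambda$. Since $\ell\le\Lambda/\lambda$, we have $c\to1$ and $H=\sum_im^A_i(W_i\log W_i-W_i+1)=O(\lambda^{-2})$. This proves (b).

In (c), an optimizer backs outcome $1$, because $G>0$ and all other scores are below $1$. The first claim then follows from $Q_S<1$. For the second, take $\lambda$ large and let $j$ attain $\tau^+$. By (b) and the proof of Lemma~\ref{lem:rho}, $\zeta=\zeta^j(G/H)$ is positive, and $\zeta\cdot y=0$. Construct $\zeta'$ and $d$ as in \eqref{eq:strict}. The strictly concave function $\zeta'\cdot y(\xi)$ vanishes at $0$ and at $\xi_\lambda$, so it changes sign at $\xi_\lambda$. For large $t$, the vector $M=\lfloor t\zeta'\rfloor$ is therefore a contact of $(\xi_t,a)$ for stakes $\xi_t\to\xi_\lambda$. Lemma~\ref{lem:one}, applied along $d$, gives an open interval in $\B(\alpha)\cap(0,\alpha^{\lambda/2})$. Let $\lambda\to\infty$.
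\end{proof}

\section{Numerical examples}\label{sec:example}

\begin{example}[The three-outcome market of \cite{Long}]
Take
\[
p=(0.50,0.30,0.20),\qquad q=(0.45,0.35,0.30).
\]
Here $A=\{1\}$, $\xi_{\mathrm K}=1/11$, $\tau=10/11$, and $\tau^+=1$. The surrogate optimizer backs only outcome $1$, for every $\lambda$.

Let $\alpha=0.96^9\approx0.69$. For the stake $\xi=0.04$, nine consecutive occurrences of outcome $2$ form a contact. The bets $(0.04+13h,\,7h,\,0)$ keep $W_2=0.96$, and at $h=0$
\[
\frac{dG}{dh}=\frac{250}{59}-\frac{25}{6}=\frac{25}{354}>0 .
\]
By Lemma~\ref{lem:one}, there is an open interval of tolerances on which every optimizer also backs an outcome whose expected return is at most $6/7$ per unit staked.

For $\lambda=2$, the surrogate solution has
\[
c\approx0.9394,\qquad W_1\approx1.0740,\qquad G\approx0.00447,\qquad H\approx0.00223 .
\]
Thus $\sigma_2\approx1.88>\tau^+$. Numerical minimization gives $\rho_2\approx6.9$, with $j=2$ and $\nu\approx1.3$. Among tolerances of order $\alpha^2$, the exceptions have measure roughly $\alpha^{6.9}$ on the logarithmic scale.
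\end{example}

\begin{example}[An optimal support that is not a prefix]
Take
\[
p=(0.50,0.49,0.01),\qquad q=(0.45,0.56,0.05),
\]
so that $L=(1.11\ldots,0.875,0.2)$. The values of $A$, $\tau$, and $\sigma_\lambda$ are unchanged, and $\tau^+=\tau_{\{1,3\}}=0.98$. Since $q_1+q_2>1$, the only possible optimal support other than $\{1\}$ is $\{1,3\}$. By Corollary~\ref{cor:regimes}(c), it occurs for every $\alpha$, on intervals of tolerances accumulating at $0$. The optimizer then skips an outcome with expected return $0.875$ and backs one with expected return $0.2$.
\end{example}

\section{Conclusion}

The exact drawdown constraint does not always preserve the Kelly support. It does so outside one set of tolerances, whose relative measure near zero decays like a power, for all admissible utilities and all barriers $\alpha\ge\beta$.

For logarithmic utility, the surrogate solution itself indicates when its support can be trusted. If $\sigma_\lambda<\tau^+$, there are no exceptions for deep drawdowns. If $\sigma_\lambda>\tau^+$, local optimizers with extra support appear, with exponent $\rho_\lambda$. When the Kelly bet has one active claim, the same threshold and exponent describe the global optimizer. We have not settled whether global logarithmic optimizers attain this exponent when there are several active claims, or whether exceptions occur at $\sigma_\lambda=\tau^+$.

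\begin{thebibliography}{99}

\bibitem{AA} S. Asmussen and H. Albrecher, \emph{Ruin Probabilities}, 2nd ed., World Scientific, 2010.

\bibitem{BJZ} J. Blanchet, J. Jorritsma, and B. Zwart, Optimization under rare events: scaling laws for linear chance-constrained programs, arXiv:2407.11825, 2024.

\bibitem{BRB} E. Busseti, E. K. Ryu, and S. Boyd, Risk-constrained Kelly gambling, arXiv:1603.06183, 2016.

\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.

\bibitem{DM} A. Deo and K. Murthy, The scaling behaviors in achieving high reliability via chance-constrained optimization, arXiv:2504.07728, 2025.

\bibitem{Kelly} J. L. Kelly, Jr., A new interpretation of information rate, \emph{Bell System Technical Journal} \textbf{35} (1956), 917--926.

\bibitem{Long} C. D. Long, Risk-constrained Kelly for mutually exclusive outcomes: CRRA support invariance and logarithmic one-dimensional calibration, arXiv:2604.11577, 2026.

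\bibitem{LongQuantile} C. D. Long, Exact finite-horizon quantile Kelly for repeated multi-outcome events, arXiv:2604.17577, 2026.

\bibitem{LongSupport} C. D. Long, Utility-invariant support selection and eventwise decoupling for simultaneous independent multi-outcome bets, arXiv:2603.24064, 2026.

\bibitem{ST} P. Smoczynski and D. Tomkins, An explicit solution to the problem of optimizing the allocations of a bettor's wealth when wagering on horse races, \emph{The Mathematical Scientist} \textbf{35} (2010), 10--17.

\bibitem{Spitzer} F. Spitzer, A combinatorial lemma and its application to probability theory, \emph{Transactions of the American Mathematical Society} \textbf{82} (1956), 323--339.

\end{thebibliography}

\end{document}
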